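# Linear Recurrences Followed by Non-linear Projections Reach the Shannon Limit: Finite-Precision Guarantees and the Exact Memory of Ring Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal linear RNN followed by an MLP is universal because its state stores the input without loss. The known guarantee needs one state per dimension of the linear span of the data, and assumes exact arithmetic. We determine, to leading order, how many tokens such a state holds at finite precision. Let the tokens come from any finite-alphabet stationary ergodic source with entropy rate $h>0$. Draw $N$ eigenvalues uniformly from the ring $2^{-\beta/N}\le|\lambda|\le2^{-\alpha/N}$, and read the state to $p\ge(\log N)^{1+\epsilon}$ bits. If $\alpha+\beta>h$, the number of recent tokens that can be recovered exactly, with probability tending to one, is

$$(1+o(1))\,\frac{Np}{\sqrt{\alpha^2+h(\beta-\alpha)}}.$$

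If $\alpha+\beta<h$, even the latest token of a long stream cannot be recovered reliably. A thin ring of radius about $2^{-h/(2N)}$ therefore stores about $2Np/h$ tokens in about $2Np$ bits, which is the Shannon limit for any memory, linear or not. The recurrence needs no training, and the decoder knows only the alphabet and the entropy rate.

## 1 Introduction

State-space models such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) mix tokens with a linear recurrence and leave non-linear processing to position-wise networks. Orvieto et al. (2024) explained why this suffices. The state is a Vandermonde transform of the input, so a wide enough recurrence loses nothing, and an MLP can compute any regular function of the past from it.

For $L$ scalar tokens their argument needs $N\ge L$ states, unless the inputs lie in a smaller linear subspace. Compressible data rarely do: the outputs of a heavily biased coin span all of $\mathbb R^L$. Their experiments suggest that more is true. Non-linear decoders succeed with $N$ far below $L$, and trained eigenvalues settle slightly inside the unit circle. They leave open finite alphabets, finite precision, and reconstruction at moderate width.

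Behind these problems is one question. *Does a linear, time-invariant, diagonal recurrence waste memory, compared with the best possible compressor?* We show that to leading order it does not, even at random initialization.

**Results on the memory of linear RNNs.** With linear readouts, memory capacity for i.i.d. inputs is at most the state dimension (Jaeger, 2002). Compressed sensing gives longer memory for sparse inputs (Ganguli and Sompolinsky, 2010; Charles et al., 2014). Counting arguments limit what any finite state can copy (Jelassi et al., 2024; Arora et al., 2024), but do not say whether a linear recurrence attains the limit. The dimension theory of self-affine measures describes the state when $N$ is fixed and the precision tends to infinity. We need $N$ to be almost exponentially larger than the precision. Appendix A compares these works with ours.

**Contributions.**

1. In §3.1 we show that random eigenvalues near the unit circle are unlikely to be common approximate roots of any integer power series from a low-entropy family. This is the main technical result.
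2. In §3.2 and §3.3 we derive the memory of ring initialization, with matching upper and lower bounds.
3. In §3.4 we deduce universality at the Shannon limit, for a recurrence that is rounded at every step.

## 2 Preliminaries

We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. The tokens $v_1,v_2,\ldots\in\{1,\dots,m\}$ form a stationary ergodic process with entropy rate $h>0$ bits. We set $v_k=0$ for $k\le0$.

**Diagonal linear RNNs.** With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ and $\mathbf 1=(1,\dots,1)^\top$, the state is

$$x_k=\Lambda x_{k-1}+v_k\mathbf 1,\qquad x_0=0.$$

For a bounded sequence $w=(w_0,w_1,\dots)$, put $f_w(z)=\sum_{t\ge0}w_tz^t$. The *history* at time $k$ is $u=(v_k,v_{k-1},\dots)$, so that $x_{k,i}=f_u(\lambda_i)$. We write $u_{<t}=(u_0,\dots,u_{t-1})$.

**Ring initialization.** Fix $0\le\alpha<\beta$. The eigenvalues are independent of each other and of the tokens, and uniform with respect to area on

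$$\{z\in\mathbb C:\ r_{\min}\le|z|\le r_{\max}\},\qquad r_{\min}=2^{-\beta/N},\quad r_{\max}=2^{-\alpha/N}.$$

**Definition 1 (Recall at finite precision).** A *decoder for $L$ tokens* is a measurable map $G:\mathbb C^N\to\{0,\dots,m\}^L$. It may depend on $\Lambda$, but not on $k$. Its *error at precision $p$* is

$$\sup_{k\ge1}\ \Pr\big[\,G(\hat x)\ne(v_k,\dots,v_{k-L+1})\text{ for some }\hat x\text{ with }\|\hat x-x_k\|_\infty\le2^{-p}\,\big].$$

The probability is over the tokens and the eigenvalues. A single wrong token counts as a failure.

We always have $p\gg\log N$. Normalizing the state by a factor polynomial in $N$ therefore changes $p$ only by $o(p)$.

## 3 Memory Result

**Theorem 1 (Memory of ring initialization).** Fix $\epsilon\in(0,1)$, let $p=p(N)\ge(\log N)^{1+\epsilon}$, and put

$$L_*=\frac{Np}{\sqrt{\alpha^2+h(\beta-\alpha)}}.$$

The following hold as $N\to\infty$.

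- **(a)** If $\alpha+\beta>h$, there are decoders for $\lfloor(1-\epsilon)L_*\rfloor$ tokens whose error tends to zero. They depend on the source only through $m$ and $h$.
- **(b)** If $\alpha+\beta>h$, all decoders for at least $(1+\epsilon)L_*$ tokens have error bounded away from zero.
- **(c)** If $\alpha+\beta<h$, all decoders for a single token have error bounded away from zero, however large $p$ is.

**Corollary 2 (Universality at the Shannon limit).** Fix $\epsilon\in(0,1)$ and let $b\ge(\log N)^{1+\epsilon}$. Take

$$\alpha=\frac h2,\qquad\beta=\Big(1+\frac\epsilon4\Big)\frac h2,\qquad L=\Big\lfloor(1-\epsilon)\frac{2Nb}{h}\Big\rfloor.$$

Store real and imaginary parts of the eigenvalues and states as $b$-bit fixed-point numbers, rounding after each step. Call the computed state $\hat x_k$. For every $F:\{0,\dots,m\}^L\to\mathbb R^S$ there is a one-hidden-layer MLP $g$, depending on $\Lambda$, such that

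$$\sup_k\Pr\big[g(\hat x_k)\ne F(v_k,\dots,v_{k-L+1})\big]\to0,$$

uniformly in $F$. Conversely, any memory of $2Nb$ bits recovers $(1+\epsilon)2Nb/h$ source tokens with probability tending to zero.

The zero padding reveals $k$ when $k\le L$, so $F$ can be any causal sequence-to-sequence map of length $L$. The required width is about $hL/(2b)$, which is $o(L)$ even when the inputs span $\mathbb R^L$.

The proof of Theorem 1 has two steps.

- **Step 1.** Random eigenvalues whose total contraction $2\sum_i\log(1/|\lambda_i|)$ exceeds $h$ separate the true history from all plausible competitors (§3.1, §3.2).
- **Step 2.** Eigenvalues whose total contraction is below $h$ cannot do so (§3.3).

At lag $t$, only eigenvalues with $|\lambda_i|^t\gtrsim2^{-p}$ are informative. Memory ends at the lag where their total contraction falls to $h$.

### 3.1 Random eigenvalues are not common roots

Two histories have nearly equal states when every $\lambda_i$ is an approximate root of the power series of their difference.

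**Theorem 3 (No common approximate roots).** For an integer $m\ge1$, $A\ge1$ and $\epsilon\in(0,1)$, there is a constant $C$ with the following property. Let $N\ge C$, $P\ge(\ln N)^{1+\epsilon}$ and $a\ge0$, and let $s_1,\dots,s_N\in[1/A,A]$ satisfy

$$\frac2N\sum_is_i\ge a+\frac1A.$$

Let $\lambda_1,\dots,\lambda_N$ be independent, with $\lambda_i$ having density at most $AN$ and support in $e^{-A/N}\le|z|\le e^{-s_i/N}$.

Then there is an event $\mathcal S$ of probability at least $1-e^{-N}$ such that the following holds for any deterministic sets $W_T\subset\mathbb Z^T$ with $|W_T|\le e^{aT}$. With probability at most $P^{-N}$, the event $\mathcal S$ occurs and some integer sequence $w$, bounded by $m$, satisfies all of:

1. $w_0\ne0$;
2. $w_{<T}\in W_T$ for every integer $T\in[NP/C,NP]$;
3. $|f_w(\lambda_i)|\le e^{-AP}$ for every $i$.

**Main idea.** A prefix of length $T$ determines $f_w$ near $\lambda_i$ up to about $e^{-s_iT/N}$. A simple root would confine $\lambda_i$ to a set of probability about $e^{-2s_iT/N}$. A union bound over $e^{aT}$ prefixes would then give the stated threshold.

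The obstacle is multiple roots, near which $f_w$ is small on a much larger set. This close to the unit circle, Jensen's formula only limits the multiplicity to $O(\log N)$, even when it occurs at all $N$ eigenvalues at once. We use two arguments.

- If most multiplicities are bounded, we pass to the derivative that has a simple root. At a suitable common scale, this loses almost nothing in the exponent.
- If a fixed fraction of the multiplicities are at least $K$, then all but an $e^{-cK}$ fraction of the coefficients can be predicted from the preceding ones. The number of candidate prefixes drops to about $\exp(e^{-cK}T)$. Meanwhile, eigenvalues of multiplicity at most $K^2$ still contribute a factor $\exp(-cT/K^2)$, which wins for large $K$.

The second argument is what makes the result uniform in $N$. The proof is in Appendix B.

### 3.2 Linear RNNs compress to the entropy

Put $\sigma_i=-N\log|\lambda_i|$. Its density on $[\alpha,\beta]$ is proportional to $4^{-\sigma/N}$, so it tends to the uniform density. For $\sigma\in[\alpha,\beta]$, the law of large numbers gives

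$$\frac2N\sum_{i:\,\sigma_i\le\sigma}\sigma_i\ \longrightarrow\ \phi(\sigma):=\frac{\sigma^2-\alpha^2}{\beta-\alpha}\quad\text{in probability.}\tag{1}$$

We have $\phi(\beta)=\alpha+\beta$. If this exceeds $h$, there is a unique $\sigma_*\in(\alpha,\beta)$ with $\phi(\sigma_*)=h$, and $L_*=Np/\sigma_*$.

*Proof of Theorem 1(a).* Let $L=\lfloor(1-\epsilon)L_*\rfloor$. Choose $\sigma\in(\sigma_*,\beta)$ with $(1-\epsilon)\sigma\le(1-\epsilon/2)\sigma_*$, and choose $h'\in(h,\phi(\sigma))$.

**Eigenvalues used.** Divide $[\alpha,\sigma]$ into finitely many equal bins. Call $i$ *active* if $\sigma_i$ lies in a bin other than the first, and let $\underline\sigma_i$ be the left endpoint of that bin. Take the bins fine enough. As in (1), there is then $\eta>0$ such that, with probability tending to one, there are $n\ge\eta N$ active indices and

$$\frac2N\sum_{i\text{ active}}\underline\sigma_i\ge h'+\eta.$$

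Condition on such an assignment of indices to bins. The active eigenvalues are independent and uniform on rings of area $\Theta(1/N)$. They satisfy the hypotheses of Theorem 3 for a constant $A$, with $n$ in place of $N$ and

$$s_i=(n/N)\,\underline\sigma_i\ln2,\qquad a=h'\ln2.$$

Take $P=cp$, with $c>0$ so small that $2^{1-\epsilon p/2}\le e^{-AP}$ for large $N$. We apply that theorem with $\epsilon/2$ in place of $\epsilon$. The lengths $T\in[nP/C,nP]$ are all $\Theta(L)$.

**Plausible histories.** List the finite-order Markov models on $\{1,\dots,m\}$ with positive rational probabilities as $Q_1,Q_2,\dots$, and let $Q=\sum_j2^{-j}Q_j$. Let $D_T$ consist of the words $y$ of length at most $T$ with

$$Q(y)\ge(T+1)2^{-h'T},$$

each padded with zeros to length $T$. Since $Q$ is a probability distribution on words of each length, $|D_T|\le2^{h'T}$.

Call a history *plausible* if, for every $t<L$ and every integer $T\in[nP/C,nP]$, its window of length $T$ starting at lag $t$ lies in $D_T$.

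The true history is plausible with probability tending to one, uniformly in $k$. To see this, extend the source to a two-sided stationary process and read it backwards from time $k$. The reversed process is ergodic with entropy rate $h$, and its law does not depend on $k$. Some $Q_j$ has cross-entropy rate $h''<h'$ on it. By Birkhoff's theorem, with probability tending to one, all windows $y$ within its first $O(L)$ symbols satisfy

$$-\log Q(y)\le h''|y|+o(L).$$

The true history is this process cut at lag $k$ and padded with zeros. Since $T=\Theta(L)$, it is plausible.

**Decoding.** Given $\hat x$, consider the plausible histories whose state is within $2^{-p}$ of $\hat x$. Output the lexicographically first of their length-$L$ prefixes, or zeros if there is none.

Fix a plausible true history $u$. If the decoder fails for some allowed $\hat x$, then a plausible history $u'$ has state within $2^{1-p}$ of $x_k$ and first differs from $u$ at a lag $t<L$. Put $w_j=u'_{t+j}-u_{t+j}$. Then $w_0\ne0$, and for active $i$,

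$$|f_w(\lambda_i)|\le2^{1-p}|\lambda_i|^{-t}\le2^{1-p+\sigma L/N}\le2^{1-\epsilon p/2}\le e^{-AP}.$$

For the relevant $T$, the prefix $w_{<T}$ lies in $W_T=D_T-(u_t,\dots,u_{t+T-1})$. This set does not depend on the eigenvalues. Theorem 3 and a union bound over $t$ bound the failure probability by $e^{-n}+LP^{-n}$, which tends to zero. ∎

**Remark (Beyond random sources).** Ergodicity was used only to show that the true history is plausible. The same proof applies to each individual sequence whose long windows have code length at most $h$ bits per token under any fixed model.

There is also a worst-case version. Suppose a class of histories has at most $2^{(h+o(1))T}$ distinct windows of length $T$, forming a set $D_T$. Take $W_T=D_T-D_T$. Then part (a) holds with $2h$ in place of $h$, and with probability tending to one a single draw of $\Lambda$ works for the whole class at once.

### 3.3 Too little contraction loses information

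**Lemma 4.** Let $(U_j)_{j\ge0}$ be stationary on a finite set of numbers, with entropy rate $h$. Suppose $0<|\lambda_i|<1$ for all $i$. Put $X=\sum_{j\ge0}U_j\Lambda^j\mathbf 1$ and $\chi=2\sum_i\log(1/|\lambda_i|)$. Then for every $t\ge0$,

$$H(U_t\mid U_{<t},X)\ge h-\chi.$$

The proof is in Appendix C.

*Proof of Theorem 1(b).* Put $t=\lceil(1+\epsilon/2)L_*\rceil$. Choose $\sigma\in(\alpha,\sigma_*)$ so close to $\sigma_*$ that $\sigma t/N\ge(1+\epsilon/4)p$. Call $i$ *slow* if $\sigma_i\le\sigma$. By (1), with probability tending to one the slow eigenvalues have total contraction at most $h-\eta$, for a constant $\eta>0$. Fix such a $\Lambda$.

Let $U$ be the two-sided stationary source read backwards from time $k$. Let $X$ be the vector in Lemma 4 for the slow eigenvalues. Define $\hat x$ to equal $X$ in the slow coordinates and $\sum_{j<t}U_j\lambda_i^j$ in the others.

In the slow coordinates, $\hat x-x_k\to0$ uniformly as $k\to\infty$. In the others, for $k\ge t$, the difference is $O(N2^{-\sigma t/N})$, which is below $2^{-p}$. So $\hat x$ is an allowed perturbation for all large $k$.

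Since $\hat x$ is a function of $(U_{<t},X)$, Lemma 4 and the chain rule give

$$H(U_{<L}\mid\hat x)\ge(L-t)\eta.$$

By Fano's inequality, the failure probability is at least $((L-t)\eta-1)/(L\log m)$. For $L\ge(1+\epsilon)L_*$ this is bounded away from zero. Averaging over $\Lambda$ with Fatou's lemma as $k\to\infty$ proves the claim. ∎

*Proof of Theorem 1(c).* By (1), with probability tending to one, all the eigenvalues together have total contraction at most $h-\eta$. Repeat the argument with every index slow and $t=0$. It gives $H(U_0\mid\hat x)\ge\eta$. Fano's inequality, with its binary-entropy term, bounds the error away from zero. ∎

### 3.4 Rounding and MLP reconstruction

*Proof of Corollary 2.* Here $1-|\lambda_i|=\Theta(1/N)$, so the exact states are $O(N)$. Use fixed-point numbers whose range is twice this bound. Each step then introduces an error $O(N2^{-b})$, including the effect of rounding $\Lambda$. Summing a geometric series shows, by induction on $k$, that

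$$\|\hat x_k-x_k\|_\infty=O(N^22^{-b}),$$

and that no overflow occurs. The precision is thus $p=b-O(\log N)=(1-o(1))b$.

Since $\sigma_*<\beta=(1+\epsilon/4)h/2$, Theorem 1(a), applied with $\epsilon/4$, gives a decoder $G$ for at least $L$ tokens. The computed state takes finitely many values. A one-hidden-layer MLP with a continuous non-polynomial activation interpolates any function on a finite set (Pinkus, 1999). Let $g$ interpolate $F\circ G$.

For the converse, a memory of $2Nb$ bits can be decoded into at most $2^{2Nb}$ different words. By the Shannon–McMillan–Breiman theorem, any such set of words of length $(1+\epsilon)2Nb/h$ has probability tending to zero. ∎

## 4 Discussion

**How close to the unit circle?** For fixed $\alpha$, taking the supremum of $L_*$ over $\beta>\max(\alpha,h-\alpha)$ gives

$$\frac{Np}{\max(\alpha,\ h-\alpha)}.$$

This is largest at $\alpha=h/2$. The optimal ring is thin, and $N$ and the entropy rate determine its radius. A ring that extends to $r_{\max}=1$ achieves at most half the Shannon limit.

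**Fading memory is necessary.** On a long stream, the recurrence must shrink volumes by a factor $2^{-h}$ per step to make room for the next token. Weaker contraction lets old tokens obscure new ones, while stronger contraction pushes old tokens below the precision too early. This is consistent with the trained eigenvalues reported by Orvieto et al. (2024), although we prove nothing about training.

**Non-linearity in the recurrence.** The converse in Corollary 2 applies to gated, selective and fully non-linear recurrences. For verbatim recall of a window from a given number of state bits, none of them beats an untrained diagonal linear recurrence to leading order. They may still be easier to decode or to train.

## 5 Conclusion

At nearly logarithmic precision, the width that a linear recurrence needs for lossless storage is determined by the entropy of its input. Random complex eigenvalues on the right ring attain the optimal constant. Leaving all non-linear processing to the readout therefore costs no memory to leading order.

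**Future work.** Our decoder is an exhaustive search, and the MLP may be exponentially wide. Efficient decoding at this rate remains open. The constants in Theorem 3 are large, so the results are asymptotic. We do not treat real-valued tokens. Finally, representing $N$ distinct eigenvalues takes $b\ge\frac12\log N$ bits, and we do not know whether $b=C(\epsilon)\log N$ suffices in Corollary 2.

# Appendix

## A Related Works

**Memory of linear RNNs.** Frady et al. (2018) study information per neuron under linear readouts. Charles et al. (2014) recover sparse inputs from a random recurrence, with a number of states governed by sparsity, Fourier coherence and logarithmic factors. Ran-Milo et al. (2024) separate real from complex eigenvalues for linear input-output maps. Theorem 1 allows arbitrary ergodic dependence and arbitrary decoders, and identifies the leading constant.

**Self-affine measures.** For i.i.d. tokens, the law of the stationary state is a self-affine measure. Comparing entropy with partial sums of contraction rates is the Kaplan–Yorke principle, applied to filtered signals by Badii et al. (1988). Our formula for $L_*$ is the one this principle suggests.

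Rigorous dimension formulas were obtained by Hochman (2014) on the line, and by Rapaport and Ren (2024) and Z. Feng (2025) for real diagonal systems. Solomyak and Śpiewak (2023) treat absolute continuity in one complex dimension. These works fix the system and let the resolution tend to zero. They do not give exact recall at a precision polylogarithmic in the dimension. Lemma 4 is a form of the projection-entropy bound of Feng and Hu (2009), and we include a proof for completeness.

**Techniques.** The outer union bound is the usual random-binning argument of source coding. Localizing a parameter through a derivative bound is the transversality method (Pollicott and Simon, 1995; Solomyak, 1995), and higher derivatives appear in Hochman (2014). Beaucoup et al. (1998) bound multiple roots of bounded power series using Jensen's formula. Dividing by a Blaschke product is classical in linear prediction. To our knowledge, the new ingredients are the counting bound of Lemma 7 and its use across scales to obtain uniformity in $N$.

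## B Proof of Theorem 3

Constants depend only on $m,A,\epsilon$, and $N$ is large. All sequences $w$ are integer-valued and bounded by $m$. Set

$$\theta=\frac1{13A^2},\qquad\rho=\frac{\theta}{6AN},\qquad T(\tau)=\lceil(1+3\theta)N\tau\rceil,\qquad c_d(f,z)=\frac{\rho^df^{(d)}(z)}{d!}.$$

The hypotheses imply $a+1/A\le2A$, and hence

$$(1-\theta)(a+1/A-4\theta A)\ge(1+3\theta)a+\theta.\tag{2}$$

Let $\Delta_i$ be the closed disk of radius $\rho$ about $\lambda_i$. For $z\in\Delta_i$ we have $|\ln(z/\lambda_i)|\le\theta/(AN)$, so

$$e^{-2A/N}\le|z|\le e^{-(1-\theta)s_i/N},\qquad|\arg(z/\lambda_i)|\le1/N.\tag{3}$$

### B.1 The eigenvalues are spread out

Call a set of indices *separated* if the phases of its eigenvalues are pairwise at least $2\pi/N$ apart.

**Lemma 5.** There is $\gamma\in(0,1/10)$ such that the following event $\mathcal S$ has probability at least $1-e^{-N}$: every set of at least $\theta N$ indices contains a separated subset of size $\lceil\gamma N\rceil$.

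*Proof.* Divide the plane into $N$ equal sectors. By the density and support assumptions, each eigenvalue falls in a given sector with probability at most $2\pi A^2/N$.

Take a union bound over sets of indices and sets of sectors. The probability that some $\theta N$ eigenvalues lie in fewer than $3\gamma N$ sectors is at most $4^N(6\pi A^2\gamma)^{\theta N}$. This is at most $e^{-N}$ for small $\gamma$.

From at least $3\gamma N$ occupied sectors, we can greedily select $\lceil\gamma N\rceil$ that are pairwise non-adjacent, and take one eigenvalue from each. ∎

### B.2 A gap between derivatives localizes an eigenvalue

**Lemma 6.** There is $C_1\ge1$ with the following property. Fix $i$, $\tau\ge C_1\ln N$, $d\ge1$, numbers $e^{-s_i\tau}\le x\le y$, and a prefix of length $T(\tau)$. The probability over $\lambda_i$ that some $w$ with this prefix satisfies

$$|c_{d-1}(f_w,\lambda_i)|\le x\quad\text{and}\quad|c_d(f_w,\lambda_i)|>y$$

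is at most $C_1\tau(x/y)^2$.

*Proof.* Let $T=T(\tau)$, and let $f$ be the polynomial whose coefficients are the prefix. We have $(1-\theta)(1+3\theta)\ge1+\theta$. By (3), on $\Delta_i$,

$$|f_w-f|\le O(N)\,e^{-(1+\theta)s_i\tau}\le\tfrac12e^{-s_i\tau}.$$

Cauchy's estimate gives the same bound for every $|c_j(f_w-f,\lambda_i)|$. So $\lambda_i$ lies in the deterministic set

$$E=\{z:\ |c_{d-1}(f,z)|\le2x,\ \ |c_d(f,z)|\ge y/2\}.$$

The polynomial $\Phi=c_{d-1}(f,\cdot)$ has $|\Phi'|\ge y/(2\rho)$ on $E$. If $E$ is non-empty, then $\Phi$ is non-constant and takes each value at most $T$ times. The area formula gives

$$\mathrm{area}(E)\,\frac{y^2}{4\rho^2}\le\int_E|\Phi'|^2\le4\pi Tx^2.$$

Multiplying the resulting bound on the area by the density bound $AN$ proves the claim. ∎

### B.3 Multiple roots make the coefficients predictable

Put $\delta_K=240m^2e^{-\gamma K/A}$.

**Lemma 7.** There is $C_2$ with the following property. Fix the eigenvalues indexed by a separated set $I$ with $|I|\ge\gamma N$. Let $K\ge1$ and $T$ be integers, and suppose that

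$$\tau\ge C_2K,\qquad4AN\le T\le\frac{N\tau}{4A^2}.$$

Consider all $w$ such that $|c_d(f_w,\lambda_i)|\le e^{-s_i\tau}$ for every $i\in I$ and $d<K$. They have at most

$$\exp\big((2m+2)\sqrt{\delta_K}\,T\big)$$

distinct prefixes of length $T$. If $\delta_KT<1$, their only prefix is zero.

*Proof.* Let $R=e^{-1/T}$ and $\mu_i=\lambda_i/R$, and define

$$B(z)=\prod_{i\in I}\frac{z/R-\mu_i}{1-\bar\mu_iz/R}.$$

Then $|B|=1$ on $|z|=R$. Since $|\mu_i|\le e^{-3/(4AN)}$, we also have $|B(0)|^2\le e^{-\gamma/A}$. By (3), the disks $\Delta_i$ for $i\in I$ are disjoint and lie in $0<|z|<R$.

**A lower bound for $B$.** For $z\in\partial\Delta_i$ and $\xi=z/R$,

$$\left|\frac{1-\bar\mu_j\xi}{\xi-\mu_j}\right|^2=1+\frac{(1-|\mu_j|^2)(1-|\xi|^2)}{|\xi-\mu_j|^2}\le1+\frac{8A^2}{N^2|z-\lambda_j|^2}.$$

For $j=i$, the quantity $N|z-\lambda_j|=N\rho$ is a constant. For each $q\ge1$, at most two $j\in I$ have angular distance from $\lambda_i$ in $[2\pi q/N,2\pi(q+1)/N)$. By (3), these satisfy $N|z-\lambda_j|\ge cq$. Since $\sum q^{-2}<\infty$, we get $|B|\ge c_0$ on every $\partial\Delta_i$, for a constant $c_0\in(0,1)$.

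**A prediction formula.** For $0\le t<T$, define

$$y_t=\frac1{2\pi\mathrm i}\oint_{|z|=R}f_w(z)B(z)^{-K}z^{-t-1}\,dz.$$

Since $|B|=1$ on the contour, Bessel's inequality gives

$$\sum_{t<T}|y_t|^2\le R^{-2T}\sum_{t\ge0}w_t^2R^{2t}\le\frac{e^2m^2}{1-R^2}\le15m^2T.\tag{4}$$

Write $B(z)^{-K}=B(0)^{-K}(1+b_1z+b_2z^2+\cdots)$ near zero. The residue theorem gives

$$w_t+\sum_{j<t}b_{t-j}w_j=B(0)^K(y_t-r_t),\tag{5}$$

where $r_t$ is the sum of the residues at the $\lambda_i$, $i\in I$.

The pole at $\lambda_i$ has order at most $K$. Its residue is therefore unchanged when $f_w$ is replaced by its Taylor polynomial of degree $K-1$ at $\lambda_i$. On $\partial\Delta_i$, that polynomial has modulus at most $Ke^{-\tau/A}$, and

$$|z|^{-t-1}\le e^{2AT/N}\le e^{\tau/(2A)}.$$

Integrating over the circles $\partial\Delta_i$ gives

$$|r_t|\le N\rho\,Kc_0^{-K}e^{-\tau/(2A)}<\tfrac14,$$

provided $C_2$ is large.

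**Counting.** Call $t<T$ *exceptional* if $|B(0)^Ky_t|>1/4$. By (4), there are at most $\delta_KT$ exceptional positions. At every other position, (5) shows that $w_t$ is the unique integer at distance less than $1/2$ from $-\sum_{j<t}b_{t-j}w_j$.

The $b_j$ do not depend on $w$. Hence the exceptional positions and the values there determine the prefix. For $\delta=\delta_K\le1$, the number of possibilities is at most

$$\sum_{j\le\delta T}\binom Tj(2m+1)^j\le\delta^{-\delta T}\big(1+(2m+1)\delta\big)^T\le e^{(2m+2)\sqrt\delta\,T}.$$

For $\delta>1$ the claimed bound is trivial. If $\delta T<1$, there are no exceptional positions, and induction on $t$ gives $w_{<T}=0$. ∎

### B.4 The union bound

Fix an integer $K_0\ge2$ such that

$$3(2m+2)\sqrt{\delta_K}\le\frac1{2AK^2}\qquad\text{for all }K\ge K_0.\tag{6}$$

Put $J=\lceil K_0/\theta\rceil$ and $\tau_0=\theta^{J+1}P$.

Suppose that $\mathcal S$ holds and that $w$ satisfies conditions 1–3. Define its *multiplicity at $\lambda_i$ at scale $\tau$* by

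$$\nu_i(\tau)=\min\{d\ge0:\ |c_d(f_w,\lambda_i)|>e^{-s_i\tau}\},$$

with $\min\emptyset=\infty$. This is non-increasing in $\tau$. By condition 3, it is at least 1 for $\tau\le P$. Call $w$ *$(\tau,K)$-flat* if at least $\theta N$ indices have $\nu_i(\tau)\ge K$.

**Case 1: $w$ is not $(\tau_0,K_0)$-flat.** At least $(1-\theta)N$ indices satisfy

$$1\le\nu_i(\theta P)\le\nu_i(\theta^2P)\le\dots\le\nu_i(\theta^{J+1}P)<K_0.$$

Each such chain has $J$ steps, of which fewer than $K_0$ are strict. So at some step, at most $K_0N/J\le\theta N$ of the chains increase. Hence there are $\tau=\theta^jP$ with $1\le j\le J$, and a set $I$ with $|I|\ge(1-2\theta)N$, such that

$$\nu_i(\tau)=\nu_i(\theta\tau)<K_0\qquad(i\in I).$$

For $i\in I$ and $d=\nu_i(\tau)$, the event in Lemma 6 occurs with $x=e^{-s_i\tau}$ and $y=e^{-\theta s_i\tau}$.

Take $C\ge\theta^{-J}$. Then $T(\tau)\in[NP/C,NP]$, so condition 2 leaves at most $e^{aT(\tau)}$ possible prefixes. Also

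$$2\sum_{i\in I}s_i\ge(a+1/A-4\theta A)N.$$

Sum over $I$, the prefix, and the orders $d$, and use independence of the eigenvalues. For each $j$, the probability is at most

$$2^Ne^{aT(\tau)}(C_1K_0\tau)^Ne^{-(1-\theta)(a+1/A-4\theta A)N\tau}\le e^a(2C_1K_0\tau)^Ne^{-\theta N\tau},$$

by (2). Since $J$ is constant and $\tau=\Theta(P)$, Case 1 has total probability at most $\frac12P^{-N}$.

**Case 2: $w$ is $(\tau_0,K_0)$-flat.** Let $K^*\ge K_0$ be the least integer with $\delta_{K^*}\lceil4AN\rceil<1$. Then $K^*=O(\ln N)$. Define

$$K_{j+1}=\min(K_j^2,K^*),\qquad\tau_{j+1}=\frac{\tau_j}{12A^2},$$

and stop at the first $r$ with $K_r=K^*$.

We have $r\le1+\log\log K^*$, so $\tau_r\ge P/(\ln\ln N)^{O(1)}$. Also $P^{1-\epsilon/4}\ge(\ln N)^{1+\epsilon/2}$. Therefore

$$\tau_j\ge P^{\epsilon/4}\max(K^*,\ln N)\qquad(0\le j\le r).\tag{7}$$

In particular, the lower bounds on $\tau$ in Lemmas 6 and 7 hold at all these scales.

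The sequence $w$ is not $(\tau_r,K^*)$-flat. If it were, Lemma 5 and Lemma 7 with $T=\lceil4AN\rceil$ would give $w_0=0$. So for some $j<r$, it is $(\tau_j,K_j)$-flat but not $(\tau_{j+1},K_{j+1})$-flat.

Write $\tau=\tau_{j+1}$ and $K=K_{j+1}$. Using $\mathcal S$, we find disjoint index sets $I$ and $I'$ such that:

- $I$ is separated, $|I|=\lceil\gamma N\rceil$, and $\nu_i(\tau_j)\ge K_j$ for $i\in I$;
- $|I'|\ge(1-\theta)N-\lceil\gamma N\rceil\ge N/2$, and $\nu_i(\tau)<K$ for $i\in I'$.

Fix $j$, $I$ and $I'$, and condition on eigenvalues $(\lambda_i)_{i\in I}$ for which $I$ is separated. The length $T=T(2\tau)$ satisfies

$$4AN\le T\le3N\tau=\frac{N\tau_j}{4A^2}.$$

By Lemma 7, (6) and $K\le K_j^2$, the prefix $w_{<T}$ belongs to a list of size at most $e^{N\tau/(2AK)}$. This list depends only on the conditioned eigenvalues, so it is independent of those indexed by $I'$.

For $i\in I'$, put $x_d=e^{-s_i\tau(2-d/K)}$ for $0\le d\le K$. Let $d$ be least with $|c_d(f_w,\lambda_i)|>x_d$. Such a $d$ exists because $\nu_i(\tau)<K$, and $d\ge1$ by condition 3. Apply Lemma 6 at scale $2\tau$, with $x=x_{d-1}$ and $y=x_d$, and sum over $d$. For a given prefix, the event at index $i$ has probability at most

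$$2C_1K\tau\,e^{-2\tau/(AK)}.$$

Multiply over $i\in I'$, then sum over the list and over the at most $3^N$ pairs $(I,I')$. For each $j$, the probability is at most

$$3^Ne^{N\tau/(2AK)}(2C_1K\tau)^Ne^{-N\tau/(AK)}\le(6C_1P^2)^N\exp\Big(-\frac{NP^{\epsilon/4}}{2A}\Big),$$

by (7). There are $r\le P$ values of $j$, so Case 2 also has total probability at most $\frac12P^{-N}$. Adding the two cases proves Theorem 3. ∎

## C Proof of Lemma 4

Let $X^{(t)}=\sum_{j\ge0}U_{t+j}\Lambda^j\mathbf 1$. Then

$$X=\sum_{j<t}U_j\Lambda^j\mathbf 1+\Lambda^tX^{(t)}.$$

Given $U_{<t}$, the vectors $X$ and $X^{(t)}$ determine each other. Hence

$$e_t:=H(U_t\mid U_{<t},X)=H(U_t\mid U_{<t},X^{(t)}).$$

Dropping $U_0$ from the conditioning and using stationarity shows that $e_{t+1}\le e_t$. Also $\sum_{t<n}e_t=H(U_{<n}\mid X)$. It therefore suffices to prove that, for every $n$,

$$H(U_{<n}\mid X)\ge n(h-\chi)-4N.\tag{8}$$

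Let $[X]$ be the cell containing $X$ in the dyadic grid of mesh $2^{-q}$ on $\mathbb C^N$. Given $U_{<n}$ and $[X]$, coordinate $i$ of $X^{(n)}$ lies in a square of side $2^{-q}|\lambda_i|^{-n}$. That square meets at most $16|\lambda_i|^{-2n}$ planar cells. Thus

$$H([X^{(n)}]\mid U_{<n})\le H([X]\mid U_{<n})+n\chi+4N.$$

By stationarity, $[X]$ and $[X^{(n)}]$ have the same finite entropy. Symmetry of mutual information now gives

$$H(U_{<n}\mid[X])\ge H(U_{<n}\mid[X^{(n)}])-n\chi-4N.$$

The cell $[X^{(n)}]$ is a function of $U_n,U_{n+1},\dots$. So the first term on the right is at least $H(U_{<n}\mid U_n,U_{n+1},\dots)=nh$. Letting $q\to\infty$ and applying martingale convergence proves (8). ∎
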